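# Error bounds for defensive particle approximations of the score and observed information matrix under a drift condition

Claude

*Autonomous unpublished manuscript*

## Summary

The marginal particle method computes the score and observed information matrix of a state space model recursively. Its finite-sample theory rests on strong mixing conditions, which exclude even the linear Gaussian and stochastic volatility models. We replace them by drift and tail conditions on the hidden chain and moment conditions on the complete-data derivatives, and draw a fixed fraction of the particles from a defensive proposal. For $n$ observations generated by the model and any number $N$ of particles, both estimates then have mean absolute error of order $(n/N)^{1/2}+n/N$. If the proposals depend only on the data, the expected Monte Carlo variance is of order $n/N$. The constants depend on the observation density only through the moments of its logarithmic derivatives in the parameter. Under additional conditions on the data and the importance weights, we obtain bounds in every $\mathbb L_m$ for misspecified models and apply them to batch estimation. An example shows that the defensive component cannot in general be omitted, even from the fully adapted filter.

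*Some key words:* Defensive importance sampling; Drift condition; Observed information matrix; Particle method; Score; State space model; Stochastic volatility.

## 1. Introduction

Consider a hidden Markov chain $\{X_n\}$ and observations $\{Y_n\}$, with values in standard Borel spaces $\mathcal X$ and $\mathcal Y$, such that

$$X_1\sim\mu_\theta(\cdot),\qquad X_{n+1}\mid(X_n=x)\sim f_\theta(\cdot\mid x),\qquad Y_n\mid (X_n=x)\sim g_\theta(\cdot\mid x).\tag{1}$$

The observations are conditionally independent given the chain. The densities refer to $\sigma$-finite measures $dx$ and $dy$ and have two continuous derivatives in $\theta\in\Theta$, an open subset of $\mathbb R^d$. We add a dummy state $x_0=\circ$ with $f_\theta(x\mid\circ)=\mu_\theta(x)$, and put

$$s_k(x_{k-1},x_k)=\nabla\log\{f_\theta(x_k\mid x_{k-1})g_\theta(y_k\mid x_k)\},\qquad G=\sum_{k=1}^ns_k,\qquad H=\sum_{k=1}^n\nabla s_k .$$

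As usual, differentiation under the integral sign is assumed to be valid. The identities of Fisher and Louis then give the score and, up to sign, the observed information matrix:

$$\nabla\log p_\theta(y_{1:n})=E_\theta(G\mid y_{1:n}),\qquad \nabla^2\log p_\theta(y_{1:n})=E_\theta(H\mid y_{1:n})+\operatorname{var}_\theta(G\mid y_{1:n}).\tag{2}$$

Poyiadjis et al. (2011) showed that estimating such expectations from the ancestral paths of a particle filter can give an asymptotic variance that is quadratic in $n$. They proposed a marginal method costing $\mathcal O(N^2)$ per observation, and conjectured a time-uniform stability property that would make its variance linear in $n$. Their evidence came from linear Gaussian and stochastic volatility models.

For the score, the conjecture has been confirmed under strong mixing, that is, when the transition density is bounded above and away from zero. Error bounds for additive functionals are given by Del Moral et al. (2010) and Dubarry & Le Corff (2013), and uniform stability of the filter derivative by Del Moral et al. (2015). Related conditions underlie the analyses of cheaper variants (Olsson & Westerborn, 2017; Dau & Chopin, 2023) and of recursive estimation (Tadić & Doucet, 2021). Neither of the two motivating models satisfies them.

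Less is known on noncompact spaces. Whiteley (2013) and Jasra (2015) bound the asymptotic variances of the filter and the marginal smoother, under drift conditions that hold uniformly along the observation sequence. Douc et al. (2014) prove tightness of the asymptotic variance of the filter for stationary data. These results let $N\to\infty$ first. Time-uniform results for the filter include consistency of time averages (van Handel, 2009) and convergence for sufficiently informative observations (Heine & Crisan, 2008); see also the recent preprint arXiv:2612.36283 on Lyapunov methods for Feynman–Kac particle models. We know of no bound with the strong mixing rates, valid for all $n$ and $N$, for the score in the stochastic volatility model. For the observed information matrix we know of none even under strong mixing.

This paper gives such bounds for both quantities. The algorithm, described in §2·1, is the marginal method with a fixed fraction of defensive particles; the remaining particles may come from any proposal. We require a bounded positive transition density satisfying drift and tail conditions, and moments of $s_k$ and $\nabla s_k$. In §2·2 the data come from the model, and nothing further is asked of $g_\theta$. It may vanish, be unbounded, have many modes or be arbitrarily informative. In §2·3 we allow misspecification, under further conditions on the data and the weights. The two motivating models are treated in §2·4 and batch estimation in §3.

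## 2. Particle approximations under a drift condition

### 2·1. *The marginal method with a defensive component*

The parameter is fixed in this section and is often omitted. Choose $\varepsilon\in(0,1]$ and a probability density $r(x\mid y)$. Start from $X_0^{(i)}=\circ$, $W_0^{(i)}=1/N$, $\alpha_0^{(i)}=0$ and $\beta_0^{(i)}=0$, and repeat the following for $k=1,\ldots,n$.

**Algorithm 1.** *Defensive marginal approximation of* (2).

*Step* 1. Set $q_k^{(i)}=r(\cdot\mid y_k)$ for $i\le\lceil\varepsilon N\rceil$. For the other $i\le N$, let $q_k^{(i)}$ be any density determined by the data and the earlier particles. Draw $X_k^{(i)}\sim q_k^{(i)}$ independently and put $q_k=N^{-1}\sum_iq_k^{(i)}$.

*Step* 2. Compute

$$W_k^{(i)}\propto\frac{g(y_k\mid X_k^{(i)})\sum_jW_{k-1}^{(j)}f(X_k^{(i)}\mid X_{k-1}^{(j)})}{q_k(X_k^{(i)})},\qquad B_{ij}\propto W_{k-1}^{(j)}f(X_k^{(i)}\mid X_{k-1}^{(j)}),$$

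normalized so that $\sum_iW_k^{(i)}=\sum_jB_{ij}=1$.

*Step* 3. With $z_{ij}=\alpha_{k-1}^{(j)}+s_k(X_{k-1}^{(j)},X_k^{(i)})$, compute

$$\alpha_k^{(i)}=\sum_jB_{ij}z_{ij},\qquad \beta_k^{(i)}=\sum_jB_{ij}\{z_{ij}z_{ij}^{\rm T}+\nabla s_k(X_{k-1}^{(j)},X_k^{(i)})+\beta_{k-1}^{(j)}\}-\alpha_k^{(i)}\alpha_k^{(i)\rm T},$$

$$S_k=\sum_iW_k^{(i)}\alpha_k^{(i)},\qquad\Sigma_k=S_kS_k^{\rm T}-\sum_iW_k^{(i)}(\alpha_k^{(i)}\alpha_k^{(i)\rm T}+\beta_k^{(i)}).$$

Steps 2 and 3 are those of Poyiadjis et al. (2011, Algorithm 2). Step 1 is the stratified defensive mixture of Hesterberg (1995). The free particles would typically come from a bootstrap or auxiliary proposal. For $\varepsilon=1$ the procedure is exactly an instance of the original algorithm, with independent particles as in Lin et al. (2005).

We write $\Delta_n$ for either of the errors

$$S_n-\nabla\log p_\theta(Y_{1:n}),\qquad \Sigma_n+\nabla^2\log p_\theta(Y_{1:n}).$$

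For a measurable $\varphi$ with $|\varphi|\le1$, we write $\Delta_n(\varphi)$ for either the error in the filter or the error in its derivative:

$$\sum_iW_n^{(i)}\varphi(X_n^{(i)})-E_\theta\{\varphi(X_n)\mid Y_{1:n}\},$$

$$\sum_iW_n^{(i)}\varphi(X_n^{(i)})(\alpha_n^{(i)}-S_n)-\nabla E_\theta\{\varphi(X_n)\mid Y_{1:n}\}.$$

Here $E_\theta$ is expectation under (1), whereas $E$ averages over the actual data and the particles. Vectors and matrices carry the Euclidean norm.

### 2·2. *Bounds that are uniform in the observation density*

*Assumption* 1. There are a function $V\ge1$ with $V(\circ)=1$ and constants $c\ge1$ and $\delta\in(0,1)$ such that, for $x\in\mathcal X\cup\{\circ\}$ and $x'\in\mathcal X$,

$$e^{-c\{V(x)+V(x')\}}\le f(x'\mid x)\le e^c,\qquad\int f(x'\mid x)e^{V(x')}\,dx'\le e^{(1-\delta)V(x)+c}.\tag{3}$$

*Assumption* 2. For every $m\ge1$, $c_m=\sup_kE_\theta(|s_k|^m+|\nabla s_k|^m)$ is finite.

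*Assumption* 3. There is a probability density $\kappa$ with $e^{-cV}\le\kappa\le e^c$ and $\int\kappa e^{\delta V}dx\le c$, such that $E_\theta(\Gamma_{k,n}^{1+\delta})\le c$ for all $k\le n$, where

$$\Gamma_{k,n}=\operatorname*{ess\,sup}_x\frac{p_\theta(x_k=x\mid X_j:\ j\le n,\ j\ne k)}{\kappa(x)} .$$

The second part of (3) is a multiplicative drift condition of the type used by Whiteley (2013). Assumptions 1 and 3 concern the hidden chain alone.

**Theorem 1.** *Let Assumptions 1–3 hold, let the data be generated by* (1) *at $\theta$, and run Algorithm 1 with*

$$r(x\mid y)=\kappa(x)g(y\mid x)/h(y),\qquad h(y)=\int\kappa(x)g(y\mid x)\,dx.\tag{4}$$

*There is a constant $K$, depending only on $d$, $\varepsilon$, $c$, $\delta$ and $\{c_m\}$, for which the following hold for all $n,N\ge1$.*

(i) *The estimates of the score and observed information matrix satisfy*

$$E|\Delta_n|\le K\{(n/N)^{1/2}+n/N\},\qquad\limsup_{N\to\infty}N\,E|\Delta_n|^2\le Kn.$$

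(ii) *If the proposals depend only on the data, in particular if $\varepsilon=1$, then*

$$E|\Delta_n-E(\Delta_n\mid Y_{1:n})|^2\le Kn/N.$$

(iii) *The estimates of the filter and its derivative satisfy $E|\Delta_n(\varphi)|^2\le K/N$.*

The theorems and propositions are proved in the Appendix. The rate in (i) is the one known for additive functionals under strong mixing. If the parameter enters only the hidden chain, a single constant $K$ serves for every observation space and every observation density. The price is the static problem of sampling from (4) and, when $\varepsilon<1$, evaluating $h$.

The proof studies the smoothing distribution on the grid of particles. Its paths return quickly to a level set of $V$, whatever the value of $N$. Two such paths can exchange their tails there, with odds that do not involve $g$, and this gives forgetting. To obtain the sharp rate in $N$, we cut the record where a sampled path and the true hidden path both lie in the level set. What remains is a short and correctly specified problem.

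### 2·3. *Misspecified models*

Estimation requires derivatives at parameter values that did not generate the data. We therefore allow a general data sequence and a general $r$.

*Assumption* 4. There is a probability density $h$ on $\mathcal Y$ such that, for each interval of times $I$ and each measurable $\Phi\ge0$,

$$E\{\Phi(Y_I)^\delta\}\le c^{|I|}\Big\{\int\Phi(y_I)\prod_{j\in I}h(y_j)\,dy_I\Big\}^\delta,\tag{5}$$

and

$$\iint h(y)r(x\mid y)\Big[e^{\delta V(x)}+\Big\{\frac{h(y)r(x\mid y)}{g(y\mid x)}\Big\}^\delta\Big]dx\,dy\le c.\tag{6}$$

Moreover $q_k(x)\ge q_-(x\mid Y_k)$ for a fixed function $q_-$ that is positive wherever $g$ is. Finally, the local weights

$$\varpi_{k,n}=\frac{p_\theta(x_k\mid y_{1:n},\ x_j:\ j\le n,\ j\ne k)}{q_-(x_k\mid y_k)}\tag{7}$$

satisfy $\sup_{k\le n<\infty}E_\theta(\varpi_{k,n}^m)<\infty$ for every $m\geq 1$.

The Appendix shows that (5) holds, for a suitable $h$, whenever the data come from a state space model whose hidden chain satisfies Assumption 1.

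**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. For every $m\ge2$ there is a constant $K$, depending only on $m$, $d$, $\varepsilon$ and the bounds in these assumptions, such that for all $n$ and $N$*

$$(E|\Delta_n|^m)^{1/m}\le K\{(n/N)^{1/2}+n/N\}.$$

*Conclusions* (ii) *and* (iii) *of Theorem 1 also hold.*

### 2·4. *Examples*

Let $\{e_n\}$ and $\{e_n'\}$ be independent sequences of independent standard normal variables. The linear Gaussian and stochastic volatility models have the stationary hidden chain $X_{n+1}=\phi X_n+\sigma e_{n+1}$ and, respectively,

$$Y_n=X_n+\tau e_n',\qquad Y_n=\tau\exp(X_n/2)e_n',\tag{8}$$

where $\theta=(\phi,\sigma,\tau)\in(-1,1)\times(0,\infty)^2$. Put $z=y$ in the first model and $z=\log y^2$ in the second, and let $z^+=\max(z,0)$.

**Proposition 1.** (a) *Let $\mathcal X=\mathbb R^p$, let $\mu$ be a nondegenerate Gaussian density, and let $f(\cdot\mid x)$ be Gaussian with mean $F(x)$ and a fixed nonsingular covariance matrix. Suppose that $F$ is Lipschitz and $\limsup_{|x|\to\infty}|F(x)|/|x|<1$. Then Assumptions 1 and 3 hold, with $\kappa$ the $\mathcal N(0,\omega^2I)$ density for any sufficiently large $\omega$.*

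(b) *In either model* (8), *let the data be generated at any $\theta^*$. Take $N\ge2$, $\varepsilon\le1/2$ and $r(\cdot\mid y)$ uniform on $[z^+,z^++1]$. Let each remaining proposal be a mixture giving weight at least $\varepsilon$ to the standard Cauchy density. Then Assumptions 1, 2 and 4 hold, uniformly for $\theta$ in compact sets.*

Thus both theorems apply to both models, however close $|\phi|$ is to one.

One might hope to do without the defensive particles by using the fully adapted proposal of Pitt & Shephard (1999),

$$q_k^{(i)}(x)\propto g(y_k\mid x)\sum_jW_{k-1}^{(j)}f(x\mid X_{k-1}^{(j)})\qquad(i=1,\ldots,N).\tag{9}$$

In the generality of Theorem 1 this is impossible.

**Proposition 2.** *There is a correctly specified model satisfying Assumptions 1–3, with a Gaussian autoregression as its hidden chain, in which the score estimate based on* (9) *has $\limsup_{N\to\infty}N\,E|\Delta_2|^2=\infty$.*

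## 3. Application to parameter estimation

Generate the particles once, and hold them and the densities $q_k$ fixed as $\theta$ varies. Define the simulated loglikelihood

$$\hat\ell_n(\theta)=\log\sum_{i_1,\ldots,i_n}\frac{p_\theta(X_1^{(i_1)},\ldots,X_n^{(i_n)},Y_{1:n})}{\prod_kNq_k(X_k^{(i_k)})}.$$

Steps 2 and 3 at $\theta$ return exactly $\nabla\hat\ell_n(\theta)$ and $-\nabla^2\hat\ell_n(\theta)$, so they can be used in a Newton iteration. Since Theorem 2 controls both derivatives, it also controls the score uniformly in $\theta$. Write $\ell_n(\theta)=\log p_\theta(Y_{1:n})$.

**Corollary 1.** *Suppose that $g_\theta>0$, that $\ell_n$ is twice continuously differentiable, and that the assumptions of Theorem 2 hold uniformly on a closed ball $\Theta_0\subset\Theta$. Then*

$$E\sup_{\Theta_0}|\nabla\hat\ell_n-\nabla\ell_n|\le K\{(n/N)^{1/2}+n/N\}.\tag{10}$$

*Let $\hat\theta_n$ and $\tilde\theta_n$ maximize $\ell_n$ and $\hat\ell_n$ over $\Theta_0$. Suppose also that, for some $\lambda>0$ and with probability tending to one, $\ell_n(\theta)\le\ell_n(\hat\theta_n)-n\lambda|\theta-\hat\theta_n|^2$ throughout $\Theta_0$. Then, for any sequence $N=N_n$,*

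$$\tilde\theta_n-\hat\theta_n=O_p\{(nN)^{-1/2}+N^{-1}\}.$$

*Proof.* For $m>d$, Morrey's inequality bounds the supremum of a continuously differentiable function $u$ on $\Theta_0$ by $K\{\int_{\Theta_0}(|u|^m+|\nabla u|^m)\,d\theta\}^{1/m}$. Taking $u=\nabla\hat\ell_n-\nabla\ell_n$ and applying Theorem 2 gives (10). On the stated event,

$$0\le\hat\ell_n(\tilde\theta_n)-\hat\ell_n(\hat\theta_n)\le-n\lambda|\tilde\theta_n-\hat\theta_n|^2+|\tilde\theta_n-\hat\theta_n|\sup|u|,$$

and the second claim follows. □

Under these conditions the simulated and exact estimators differ by $o_p(n^{-1/2})$ as soon as $N/n^{1/2}\to\infty$.

The results do not cover recursive estimation, in which $\theta$ changes during the run. They do not decide whether the unmodified bootstrap proposal attains the same rates in the particular models (8). Assumption 1 also excludes unbounded transition densities, such as that of the Cox–Ingersoll–Ross example in Poyiadjis et al. (2011).

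## Appendix

### *Notation and hybrid smoothing distributions*

The constant $K$ may change from line to line. It depends only on $d$, $\varepsilon$, the bounds in the assumptions and the moment orders in use. By Jensen's inequality and iteration of (3),

$$\sup_kE_\theta e^{V(X_k)}\le K,\qquad E_\theta\exp\Big\{\delta\sum_{j\in I}V(X_j)\Big\}\le K^{|I|}\tag{A1}$$

for every interval $I$. For the second bound, the conditional mean of $\exp\{\delta\sum_{i\in I,\,i<j}V(X_i)+V(X_j)\}$ grows by a factor of at most $e^c$ when $j$ increases by one.

Under the hypotheses of Theorem 1, conditions (5) and (6) hold with $h$ from (4), after increasing $c$ and decreasing $\delta$. Indeed, the left side of (6) equals $\int\kappa(e^{\delta V}+\kappa^\delta)\,dx$. Also, the density $L$ of $(X_I,Y_I)$ relative to $\prod_I\kappa(x_j)g(y_j\mid x_j)$ is at most $\exp\{c|I|+c\sum_IV(x_j)\}$. Hence $E_\theta L^{\delta/c}\le K^{|I|}$ by (A1), and Hölder's inequality gives (5) with exponent $\delta/(c+\delta)$. In this setting we put $q_-=\varepsilon r$ and define $\varpi_{k,n}$ by (7). By Jensen's inequality, (5) always extends to smaller exponents.

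For $J\subseteq\{1,\ldots,n\}$, define the measures

$$m_j^J(dx)=\frac{g(Y_j\mid x)}{h(Y_j)}\times\begin{cases}\displaystyle\sum_{i=1}^N\frac{\delta_{X_j^{(i)}}(dx)}{Nq_j(X_j^{(i)})},&j\in J,\\[2mm] dx,&j\notin J,\end{cases}$$

and, for $I=[a,b]$,

$$Z_I^J(\Phi)=\int\Phi(x_I,Y_I)\,\mu(x_a)\prod_{j=a+1}^bf(x_j\mid x_{j-1})\prod_{j\in I}m_j^J(dx_j).$$

We omit $I$ when it is $[1,n]$, and identify events with their indicators. Integrating out the particles in reverse order of time gives

$$E\{Z_I^J(\Phi)\mid Y_{1:n}\}=Z_I^\emptyset(\Phi)\qquad(\Phi\ge0).\tag{A2}$$

The hybrid smoothing distribution is $P^J=Z^J(\cdot)/Z^J(1)$. Its normalizing constant is almost surely finite by (A2) and (5), and positive by (A4) below. For a possibly random function $\chi$ of the path, put $\|\chi\|_{J,m}=\{E\,P^J(|\chi|^m)\}^{1/m}$. A bar denotes centring under $P^J$, and $\|\cdot\|_m$ is the usual norm of a random variable.

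The law $P^\emptyset$ is the exact smoother. For $J=[1,n]$, induction in Algorithm 1 shows that $W_n^{(i)}$ is the probability that the path ends at particle $i$. Given that event, $\alpha_n^{(i)}$ is the mean of $G$, and $\beta_n^{(i)}$ is the mean of $H$ plus the covariance matrix of $G$. Therefore

$$T_1^J=P^J(G),\qquad T_2^J=P^J(H+\bar G\bar G^{\rm T})$$

equal the two derivatives in (2) when $J=\emptyset$, and equal $S_n$ and $-\Sigma_n$ when $J=[1,n]$.

Put $x_{n+1}=\circ$ and $f(\circ\mid x)=1$. Bond $j$ joins sites $j-1$ and $j$. Given a level $v\ge2$, call bond $j$ a *cut* if $V(x_{j-1})+V(x_j)\le v$. Bonds $1$ and $n+1$ are always cuts. For $I=[a,b]$, let $C_I$ be the event that bonds $a$ and $b+1$ are cuts, and let

$$\psi_I=\exp\{-cV(x_a)1(a>1)-cV(x_b)1(b<n)\}.$$

By (3), there is a constant $K_v$ with the following two properties. The product $f(x_a\mid x_{a-1})f(x_{b+1}\mid x_b)$ is at least $K_v^{-1}\mu(x_a)\psi_I$ whenever $V(x_{a-1})\le v$ and $V(x_{b+1})\le v$. On $C_I$ it is at most $K_v\mu(x_a)\psi_I$.

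Suppose that $A$ depends only on $(x_I,Y_I)$ and that $J$ and $J'$ agree outside $I$. Restrict the denominator below to paths with $V(x_{a-1})\le v$ and $V(x_{b+1})\le v$. The integrals over the sites outside $I$ then cancel, leaving

$$\frac{Z^J(A\cap C_I)}{Z^{J'}(1)}\le K_v^2\,\frac{Z_I^J(\psi_I1_A)}{Z_I^{J'}(\psi_I)}.\tag{A3}$$

Finally, let $P_a$ be the law of (1) started from $\mu$ at time $a$. For an event $A$ determined by the states and observations in $I_0=[a_0,b_0]$, put $P^*(A)=\max_{a\le a_0}P_a(A)$.

### *Forgetting on the particle grid*

The next three lemmas hold under the hypotheses of either theorem, uniformly in $n$, $N$ and $J$. The first balances a drift bound against a lower bound on the likelihood, as Douc et al. (2009) do for the exact filter.

**Lemma A1.** *There is $\gamma\in(0,1)$ such that, if $A$ is determined by an interval $I_0$ and $J,J'$ agree outside $I_0$, then*

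$$E[\{Z^J(A)/Z^{J'}(1)\}^\gamma]\le K^{|I_0|}P^*(A)^{\gamma/2}.$$

*In particular, $E\,P^J(A)\le K^{|I_0|}P^*(A)^{\gamma/2}$.*

*Proof.* Put $\zeta=hre^{3cV}/g$, $\delta'=\delta/(6c)$ and $B(y)=\int r\zeta^{\delta'}dx$. By (6), $\int hB\,dy\le K$. Take $\gamma=\delta\delta'/4$.

For $j\in J'$, retain only the defensive particles in $m_j^{J'}(e^{-3cV})$. This bounds it below by $\varepsilon$ times their average of $r/(\zeta q_j)$. By convexity and the Cauchy–Schwarz inequality, the mean of $m_j^{J'}(e^{-3cV})^{-2\gamma}$, given the data and the earlier particles, is at most

$$\varepsilon^{-2\gamma}\int r\,(\zeta q_j/r)^{2\gamma}dx\le\varepsilon^{-2\gamma}\Big(\int r\zeta^{4\gamma}dx\Big)^{1/2}\le\varepsilon^{-2\gamma}B(Y_j)^{\delta/2}.$$

Here we used $\int r(q_j/r)^{4\gamma}dx\le1$. For $j\notin J'$ the same bound follows directly from Jensen's inequality. By (3), $Z_I^{J'}(\psi_I)\ge e^{-c}\prod_Im_j^{J'}(e^{-3cV})$. Successive conditioning and (5) now give

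$$E\{Z_I^{J'}(\psi_I)^{-2\gamma}\}\le K^{|I|}.\tag{A4}$$

For any event $A'$ determined by $I=[a,b]$, Jensen's inequality, (A2) and (5) give

$$E\{Z_I^J(A')^{2\gamma}\}\le K^{|I|}P_a(A')^{2\gamma}.\tag{A5}$$

Partition the paths according to the last cut $a\le a_0$ and the first cut $b+1\ge b_0+1$. Let $I=[a,b]$ and $l=|I|-|I_0|$. On this part $C_I$ occurs and $l$ bonds inside $I$ are not cuts, so the event $A_I=\{\sum_IV(x_j)\ge vl/2\}$ occurs. By (A1),

$$P_a(A\cap A_I)\le\{P^*(A)K^{|I|}e^{-\delta vl/2}\}^{1/2}.$$

At most $l+1$ intervals correspond to each $l$. Subadditivity of $z\mapsto z^\gamma$, (A3)–(A5) and the Cauchy–Schwarz inequality bound the required expectation by

$$K_v^{2\gamma}P^*(A)^{\gamma/2}\sum_{l\ge0}(l+1)K^{|I_0|+l}e^{-\gamma\delta vl/4},$$

where $K$ does not depend on $v$. The series converges for a sufficiently large fixed $v$. The last assertion follows from $P^J(A)\le P^J(A)^\gamma$. □

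Consider $l$ consecutive bonds among $2,\ldots,n$. By (A1), the event that more than $l/3$ of them are not cuts has $P^*$-probability at most $K^{l+1}e^{-\delta vl/6}$. The constants of Lemma A1 are now fixed, so we can choose a new level $v$, retained from here on, such that for all $J$ and $l\ge1$

$$E\,P^J(\text{more than }l/3\text{ of the }l\text{ bonds are not cuts})\le e^{-l}.\tag{A6}$$

The next proof exchanges parts of two independent copies of a path. This device comes from statistical mechanics; see van den Berg (1993) and Sheffield (2005).

**Lemma A2.** *For $a<b$ there is a random variable $\rho_{a,b}$, with $E\rho_{a,b}\le Ke^{-(b-a)/K}$, such that under $P^J$*

$$|\operatorname{cov}\{\Phi(x_{1:a}),\Psi(x_{b:n})\}|\le\rho_{a,b}\qquad\text{whenever }|\Phi|\le1,\ |\Psi|\le1.$$

*Proof.* Fix the data and the particles. Draw independent paths $x$ and $x'$ from $P^J$, and independent uniform signs $\sigma_1,\ldots,\sigma_n$. Define $\xi=(\xi_j^+,\xi_j^-)_{j\le n}$ by $\xi_j^{\sigma_j}=x_j$ and $\xi_j^{-\sigma_j}=x_j'$.

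The measures $m_j^J\otimes m_j^J$ and the factor $\mu(x_1)\mu(x_1')$ are symmetric. Given $\xi$, the signs therefore have probabilities proportional to

$$\prod_{j=2}^nf(\xi_j^{\sigma_j}\mid\xi_{j-1}^{\sigma_{j-1}})\,f(\xi_j^{-\sigma_j}\mid\xi_{j-1}^{-\sigma_{j-1}}).$$

Factor $j$ depends on the signs only through $\tau_j=\sigma_{j-1}\sigma_j$. Hence $\tau_2,\ldots,\tau_n$ are independent given $\xi$.

The difference $\Phi(x)-\Phi(x')$ changes sign when $\sigma_1,\ldots,\sigma_a$ are all reversed. It is thus $\sigma_a$ times a function of $\xi$ and $\tau_{2:a}$. Likewise $\Psi(x)-\Psi(x')$ is $\sigma_b$ times a function of $\xi$ and $\tau_{b+1:n}$. The covariance is half the mean of the product of these differences, and $\sigma_a\sigma_b=\tau_{a+1}\cdots\tau_b$. Its modulus is consequently at most twice the mean of

$$\prod_{j=a+1}^b|E(\tau_j\mid\xi)|.$$

If bond $j$ is a cut for both paths, both values of factor $j$ lie in $[e^{-2cv},e^{2c}]$, so $|E(\tau_j\mid\xi)|\le\tanh(c+cv)$. Let $A$ be the event in (A6) for bonds $a+1,\ldots,b$. If neither path lies in $A$, there are at least $(b-a)/3$ common cuts. We may therefore take

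$$\rho_{a,b}=2\{\tanh(c+cv)\}^{(b-a)/3}+4P^J(A).\qquad\square$$

Call $\chi_i$ a *local variable at $i$* if it is a component of $s_i$ or $\nabla s_i$, or a function of $x_i$ bounded by one.

**Lemma A3.** *For local variables $\chi_i$ and $\chi_j'$, and every $m\ge1$,*

$$\|P^J(\bar\chi_i\mid x_k)\|_{J,m}\le Ke^{-|i-k|/K},$$

$$\|P^J(\bar\chi_i\bar\chi_j'\mid x_k)-P^J(\bar\chi_i\bar\chi_j')\|_{J,m}\le Ke^{-(|i-k|+|j-k|)/K}.$$

*Proof.* Apply Lemma A1 to $\{|\chi_i|>z\}$ and use Assumption 2. This shows that all the norms $\|\chi_i\|_{J,m}$ are bounded, and hence so are the left sides above. Since $\|\chi\|_{J,m}^m\le\|\chi\|_{J,1}^{1/2}\|\chi\|_{J,2m-1}^{m-1/2}$, it suffices to treat $m=1$.

Let $\chi_k''(x_k)$ be the sign of the function in the second inequality. The $\mathbb L_1(P^J)$ norm of that function is $P^J(\bar\chi_i\bar\chi_j'\bar\chi_k'')$. If $l$ is the diameter of $\{i,j,k\}$, one of the two extreme factors is separated from the other two by at least $l/2-1$ bonds. The triple moment is the covariance of that factor, $\Phi$, with the product $\Psi$ of the others.

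Davydov's (1968) inequality gives $|\operatorname{cov}(\Phi,\Psi)|\le12\rho^{1/2}P^J(\Phi^4)^{1/4}P^J(\Psi^4)^{1/4}$, where $\rho$ bounds the covariances of indicators in the two $\sigma$-fields. Lemma A2 and Hölder's inequality bound the expectation of the right side by $Ke^{-l/K}$. Since $|i-k|+|j-k|\le2l$, the second inequality follows. The first follows in the same way with two factors. □

### *The importance weights*

For $k\notin J$, let $p$ be the density of $x_k$ under $P^J$, and write $p(\Phi)=\int\Phi p\,dx$.

**Lemma A4.** *Under the hypotheses of either theorem, there is $\eta\in(0,1]$ such that*

$$E\,p(p/q_->z)\le Kz^{-1-\eta}\qquad(1\le z\le N).$$

*Under those of Theorem 2, $E\,p\{(p/q_-)^m\}\le K$ for every $m\geq 1$.*

*Proof.* Under $P^J$, the conditional density of $x_k$ given the other states is $\varpi_{k,n}q_-$. For $B=\{p/q_->z\}$ we thus have

$$P^J(x_k\in B,\ \varpi_{k,n}\le z/2)\le\frac z2\int_Bq_-\,dx\le\frac{p(B)}2 .$$

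Hence $p(B)\le2P^J(A)$, where $A=\{\varpi_{k,n}>z/2\}$. This event is determined by $I_0=[k-1,k+1]\cap[1,n]$. Under Assumption 4, Lemma A1 gives both assertions. For the rest of the proof assume the hypotheses of Theorem 1.

*Step* 1: *a local moment bound.* For $I=[a,b]$, let $Q_I$ be the subprobability measure $\psi_IP_a$ on the states and observations in $I$. Let $\varpi_j^I$ be the conditional density of $x_j$ given all the other variables under $Q_I$, divided by $q_-(x_j\mid y_j)$. We claim that, for a small $\eta'\in(0,1]$,

$$Q_I\{(\varpi_j^I)^{1+\eta'}\}\le K.\tag{A7}$$

Fix the other states in $I$, and let $\pi$ be the conditional density of $x_j$ given those states under $P_a$. Regard $u=\pi\psi_I/\kappa$ as a function of $x_j$, and write $r_y=r(\cdot\mid y)$. Then $\varpi_j^I=u(x_j)/\{\varepsilon r_{y_j}(u)\}$. Integration over $(x_j,y_j)$ gives $\varepsilon^{-1-\eta'}$ times

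$$\int h(y)\frac{r_y(u^{2+\eta'})}{r_y(u)^{1+\eta'}}\,dy\le\|u\|_\infty^{1+\eta'}\int h(y)r_y(u)^{-\eta'}dy\le\|u\|_\infty^{1+\eta'}\int\kappa u^{-\eta'}dx.$$

The last step uses Jensen's inequality and $\int h(y)r(x\mid y)\,dy=\kappa(x)$. The right side no longer involves $g$.

By Assumption 3, $\|u\|_\infty$ has a bounded moment of order $1+\delta$. By (3), $1/u\le K\exp\{4cV(x_j)+cV'\}$, where $V'$ is a sum of at most four values of $V$ at other sites. For small $\eta'$ the last integral is therefore at most $Ke^{c\eta'V'}$, and (A7) follows from Hölder's inequality and (A1). The same calculation with $\psi_I$ replaced by one gives $P^*(A)\le Kz^{-1-\eta'}$.

*Step* 2: *a short record.* Fix the data and $I\supseteq I_0$. Put $J_j=J\cap[a,j]$ and

$$\Lambda_j=Z_I^{J_j}(\psi_I)/Z_I^\emptyset(\psi_I),\qquad \Pi_j(\Phi)=Z_I^{J_j}(\psi_I\Phi)/Z_I^{J_j}(\psi_I).$$

Then $\Lambda_{a-1}=1$ and, by (A2),

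$$E\{\Lambda_j\Pi_j(\Phi)\mid Y_{1:n}\}=Q_I(\Phi\mid Y_I).\tag{A8}$$

We use the following consequence of the Marcinkiewicz–Zygmund inequality, valid for independent variables $\zeta_i$ and $m\ge2$:

$$E\Big|N^{-1}\sum_i(\zeta_i-E\zeta_i)\Big|^m\le KN^{-m/2}\,N^{-1}\sum_iE|\zeta_i|^m.\tag{A9}$$

For $j\notin J$, $\Lambda_j=\Lambda_{j-1}$. For $j\in J$, the ratio $\Lambda_j/\Lambda_{j-1}$ is the average of $p_j/q_j$ over the particles at time $j$, where $p_j$ is the density of $x_j$ under $\Pi_{j-1}$. Its conditional mean is one. Take $m=2+\eta'$. By (A9) and Jensen's inequality, the conditional mean of $|\Lambda_j/\Lambda_{j-1}-1|^m$ is at most

$$KN^{-m/2}\int p_j^mq_-^{1-m}dx\le KN^{-m/2}\,\Pi_{j-1}\{(\varpi_j^I)^{m-1}\}.$$

Stop $\Lambda$ when it first leaves $[1/2,3/2]$. Before that time $\Lambda_{j-1}^m\le K\Lambda_{j-1}$. Markov's inequality applied to the sum of the stopped increments, followed by (A8), gives

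$$\operatorname{pr}(\Lambda_b<1/2\mid Y_{1:n})\le K|I|^2N^{-m/2}\sum_{j\in I}Q_I\{(\varpi_j^I)^{m-1}\mid Y_I\}.$$

Since $\Pi_b(A)\le2\Lambda_b\Pi_b(A)+1(\Lambda_b<1/2)$, we obtain

$$E\{\Pi_b(A)\mid Y_{1:n}\}\le2Q_I(A\mid Y_I)+K|I|^2N^{-m/2}\sum_{j\in I}Q_I\{(\varpi_j^I)^{m-1}\mid Y_I\}.\tag{A10}$$

*Step* 3: *common cuts.* Given the data and particles, draw a path $x$ from $P^J$, independently of the true hidden path $X$. Let $F_I$ be the event that $a$ and $b+1$ are the nearest bonds on either side of $I_0$ that are cuts for both paths. These events partition the probability space.

On $F_I$ there is a specified run of at least $(|I|-3)/2$ bonds with no common cut. For one of the two paths, at least half of these bonds are not cuts. The true path has conditional law $P^\emptyset$, so (A6) applies to both paths and

$$\operatorname{pr}(F_I)\le Ke^{-|I|/2}.\tag{A11}$$

For a second bound, (A3) gives $P^J(A\cap C_I)\le K\Pi_b(A)$, and (3) gives

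$$\operatorname{pr}(X\in C_I,\ Y_I\in dy_I)\le KQ_I(dy_I).$$

The particles are independent of $X$ given the data. We can therefore integrate (A10) against this measure. By Step 1, for $z\le N$,

$$\operatorname{pr}(x\in A,\ F_I)\le K\{P^*(A)+|I|^3N^{-1-\eta'/2}\}\le K|I|^3z^{-1-\eta'/2}.\tag{A12}$$

Take the weighted geometric mean of (A11) and (A12), with the weights chosen to make the power of $z$ equal to $-1-\eta'/4$. At most $l$ intervals of length $l$ contain $I_0$, so the sum over $I$ converges. Thus $E\,P^J(A)\le Kz^{-1-\eta'/4}$. □

### *Replacing one integral by particles*

Call $(J,k)$ *admissible* in either of two cases: $J=[1,k-1]$; or $J=[1,n]\setminus\{k\}$ and the proposals depend only on the data. Let $\mathcal F$ be generated by the data and the particles at times in $J$. In both cases the particles at time $k$ are independent given $\mathcal F$, with densities $q_k^{(i)}$.

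Put $w=p/q_k\le p/q_-$. For an $\mathcal F$-measurable function $u$ with $p(u)=0$, define

$$R=\frac1N\sum_iw(X_k^{(i)}),\qquad U=\frac1N\sum_i(wu)(X_k^{(i)}),\qquad D(u)=U/R .$$

With $J'=J\cup\{k\}$, we have $R=Z^{J'}(1)/Z^J(1)$ and $D(u)=P^{J'}\{u(x_k)\}$. Moreover,

$$E(U\mid\mathcal F)=0,\qquad D(u)=U-(R-1)D(u).\tag{A13}$$

**Lemma A5.** *There is $m_0>2$ with the following property. For every $m\ge2$ there is $M$ such that, for admissible $(J,k)$ and $\|u\|_{J,M}\le1$,*

$$\|D(u)\|_m\le K,\qquad\|D(u)\|_{m_0}\le KN^{-1/2},\qquad\|E\{D(u)\mid\mathcal F\}\|_1\le KN^{-1}.$$

*Under the hypotheses of Theorem 2, the last two bounds also hold in $\mathbb L_m$.*

*Proof.* Write $D=D(u)$. Lemma A1 gives $ER^{-\gamma}\le K$. With $\gamma'=\gamma/(1+\gamma)$, the inequalities of Jensen and Hölder yield

$$E|D|^m\le E\big[\{RP^{J'}(|u|^{m/\gamma'})\}^{\gamma'}R^{-\gamma'}\big]\le\{E\,p(|u|^{m/\gamma'})\}^{\gamma'}(ER^{-\gamma})^{1-\gamma'}.$$

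This proves the first bound, to any required order when $M$ is large enough.

Under the hypotheses of Theorem 2, Lemma A4 and (A9) show that $U$ and $R-1$ are of order $N^{-1/2}$ in any required norm. By (A13) and the first bound, so is $D$. Hence $D-U=-(R-1)D$ is of order $N^{-1}$, which proves the last assertion.

In general, define $\tilde R$ and $\tilde U$ by replacing $w$ with $\tilde w=w1(w\le N)$. Let $\Omega$ be the event that some particle has $w>N$. Lemma A4 gives

$$\operatorname{pr}(\Omega)\le E\,p(w>N)\le KN^{-1-\eta},\qquad E\,p(\tilde w^{1+\eta/2})\le K.$$

Put $m_1=2+\eta/4$. For large $M$, Hölder's inequality gives

$$E\,p\{\tilde w^{m_1-1}(1+|u|)^{m_1}\}\le K,\qquad E\,p\{(1+|u|)^{m_1}1(w>N)\}\le KN^{-1-\eta/2}.$$

The first of these controls the conditional fluctuations of $\tilde U$ and $\tilde R-1$ through (A9). The second controls their conditional means. Therefore

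$$\|\tilde U\|_{m_1}+\|\tilde R-1\|_{m_1}+\|1_\Omega\|_{m_1}\le KN^{-1/2},\qquad E|U-\tilde U|\le KN^{-1}.$$

By (A13), $|D|\le|\tilde U|+(|\tilde R-1|+1_\Omega)|D|$. Hölder's inequality and the first bound give the second bound, with $m_0=2+\eta/8$.

Finally, $0\le R-\tilde R\le R1_\Omega$ and $R|D|=|U|$, so

$$|D-U|=|(R-1)D|\le|\tilde R-1||D|+|\tilde U|1_\Omega+|U-\tilde U|.$$

Each term has mean at most $K/N$. Together with (A13) this proves the third bound. □

### *Proof of Theorems 1 and 2*

For admissible $(J,k)$, define

$$u_1(x_k)=P^J(\bar G\mid x_k),\qquad u_2(x_k)=P^J(\bar H+\bar G\bar G^{\rm T}\mid x_k)-P^J(\bar G\bar G^{\rm T}).$$

Summing the bounds of Lemma A3 over $i$ and $j$ shows that $\|u_1\|_{J,M}+\|u_2\|_{J,M}\le K$ for every $M$. The laws $P^J$ and $P^{J'}$ have the same conditional distribution given $x_k$. Applying $D$ componentwise, we therefore have

$$T_1^{J'}-T_1^J=D(u_1),\qquad T_2^{J'}-T_2^J=D(u_2)-D(u_1)D(u_1)^{\rm T}.$$

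Let $d_k$ be either difference and put $b_k=E(d_k\mid\mathcal F)$. For a fixed $m_2\in(2,m_0)$, Lemma A5 and Hölder's inequality give

$$\|d_k\|_{m_2}\le KN^{-1/2},\qquad\|b_k\|_1\le KN^{-1}.\tag{A14}$$

For (i), take $J=[1,k-1]$. Up to sign,

$$\Delta_n=\sum_{k=1}^n(d_k-b_k)+\sum_{k=1}^nb_k.\tag{A15}$$

The first sum consists of martingale differences, so its second moment is at most $Kn/N$. The second sum has $\mathbb L_1$ norm at most $Kn/N$. This proves the first bound. Interpolation between $\|b_k\|_1\le K/N$ and $\|b_k\|_{m_2}\le KN^{-1/2}$ gives $\|b_k\|_2=o(N^{-1/2})$, which proves the second.

Under the hypotheses of Theorem 2, both bounds in (A14) hold in every $\mathbb L_m$. Burkholder's inequality bounds the $\mathbb L_m$ norm of the first sum in (A15) by $K(\sum_k\|d_k\|_m^2)^{1/2}$. The bound of Theorem 2 follows.

For (ii), the $n$ sets of particles are independent given the data. The Efron–Stein inequality states that a square-integrable function $T$ of independent variables has variance at most $\sum_kE(T-T_{(k)})^2$, for any $T_{(k)}$ not depending on the $k$th variable (Boucheron et al., 2013, Thm 3.1). Apply it componentwise and conditionally on the data, taking for $T_{(k)}$ the hybrid with $J=[1,n]\setminus\{k\}$. By (A14), the expected variance is at most $\sum_kE|d_k|^2\le Kn/N$.

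For (iii), take $J=[1,k-1]$, regard $\varphi$ as a function of $x_n$, and put

$$u_3=P^J(\bar\varphi\mid x_k),\qquad u_4=P^J(\bar\varphi\bar G\mid x_k)-P^J(\bar\varphi\bar G).$$

Lemma A3 gives $\|u_3\|_{J,M}+\|u_4\|_{J,M}\le Ke^{-(n-k)/K}$. The quantities $P^J(\varphi)$ and $P^J(\bar\varphi\bar G)$ are the filter and its derivative when $J=\emptyset$, and their estimates when $J=[1,n]$. Their increments from $J$ to $J'$ are $D(u_3)$ and $D(u_4)-D(u_3)D(u_1)$. By Lemma A5 and linearity of $D$, these have $\mathbb L_2$ norms at most $KN^{-1/2}e^{-(n-k)/K}$. Summation over $k$ completes the proof. □

### *Proof of Proposition 1*

(a) Take $V(x)=1+\lambda|x|^2$. For small $\lambda$, (3) follows from the Gaussian moment generating function and the growth condition on $F$. The first two conditions on $\kappa$ hold for any $\omega$ after adjusting $c$ and $\delta$.

Let $\pi$ be the conditional density in Assumption 3, and put $\varrho=1+|X_{k-1}|+|X_{k+1}|$, omitting absent neighbours. On the unit ball about $x$, $\log\pi$ has Lipschitz constant at most $K(\varrho+|x|)$. Since $\pi$ integrates to one, $\pi(x)\le K(\varrho+|x|)^p$.

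The normalizing constant of $\pi$ is at least $e^{-K\varrho^2}$, so also $\pi(x)\le\exp(K\varrho^2-|x|^2/K)$. Use the first bound for $|x|\le K_1\varrho$ and the second elsewhere, where $K_1$ is large and independent of $\omega$. For large $\omega$ this gives

$$\Gamma_{k,n}\le K_\omega\,\varrho^p\exp\{K_1^2\varrho^2/(2\omega^2)\}.$$

By (A1), the second moment of the right side is bounded once $\omega$ is large enough.

(b) Assumption 1 follows from (a). Assumption 2 holds because $s_k$ and $\nabla s_k$ are polynomials in $X_{k-1}$, $X_k$ and $e_k'$.

Replacing $y$ by $z$ multiplies $g$ by a factor free of $x$ and $\theta$, so it changes neither the estimates nor their targets. In both models the observation density then has the form $\nu_\theta(z-x)$, with $\nu_\theta$ bounded, positive and smooth. Let $h$ be the convolution of $\nu_{\theta^*}$ with the standard normal density. The argument following (A1), applied at $\theta^*$, proves (5).

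Under the bounded density $h$, the variable $z^+$ has a Gaussian tail bound. For $x\in[z^+,z^++1]$, the quantity $-\log\nu_\theta(z-x)$ is bounded when $z\ge0$. When $z<0$ it is at most $K(1+z^2)$ in the linear model and $K(1+|z|)$ in the volatility model. In each case it has a finite exponential moment under $h$. Hence (6) holds for small $\delta$.

At least $N/3$ particles are not defensive, so we may take $q_-(x)=\varepsilon/\{3\pi(1+x^2)\}$. If a density on $\mathbb R$ has logarithmic derivative bounded by $L$ on $[x,x+1]$, its value at $x$ is at most $e(1+L)$. Applying this to the numerator of (7) gives, under the model at $\theta$,

$$\varpi_{k,n}\le K(1+X_k^2)\{\varrho+|X_k|+(e_k')^2\},$$

which has bounded moments of all orders. All these bounds are uniform for $\theta$ in a compact set. □

### *Proof of Proposition 2*

Let $X_{n+1}=\theta+\phi X_n+e_{n+1}$ with $\phi=4/5$, and let $X_1\sim\mathcal N\{0,(1-\phi^2)^{-1}\}$. We work at $\theta=0$, so that $G=x_2-\phi x_1$ for $n=2$.

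Given the state $x$, toss a fair coin. On heads, observe $(0,\lfloor x\rfloor)$. On tails, observe $(1,\lfloor x\rfloor)$ unless $x\in[0,1)$; in that case observe $(1,l)$, where $l\ge1$ is drawn with probability $p_l\propto l^{-3/2}$. Assumptions 1 and 3 hold by Proposition 1(a), and Assumption 2 is immediate.

Let $\pi_l=\operatorname{pr}(l\le X_1<l+1)$. For large $l$ take $N=\lfloor\pi_0p_l/(2\pi_l)\rfloor$, which tends to infinity with $l$. The event

$$Y_1=(1,l),\qquad Y_2=(0,\lfloor\phi l\rfloor)$$

has probability at least $\pi_l/K$. Given $Y_1=(1,l)$, each particle at time one lies in $[l,l+1)$ with probability at most $\pi_l/(\pi_0p_l)$, and otherwise in $[0,1)$. With probability at least $1/2$ all of them lie in $[0,1)$, and then $S_2\ge\phi l-2$.

Given both observations, the exact odds of $X_1\in[0,1)$ against $X_1\in[l,l+1)$ are at most

$$K\exp\{-(\phi l-2)^2/2+(1-\phi^2)(l+1)^2/2\}.$$

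Since $\phi^2>1/2$, these odds decay faster than any power of $l$, and the exact score stays bounded. Consequently $N\,E|\Delta_2|^2\ge N\pi_ll^2/K\ge l^{1/2}/K$, which tends to infinity. □
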